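\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\newcommand{\rn}{\mathbb{R}^n}
\newcommand{\zn}{\mathbb{Z}^n}
\newcommand{\ltoo}{L^2(\Omega)}
\newcommand{\hoz}{H^1_0(\Omega)}
\newcommand{\hmo}{H^{-1}(\Omega)}
\newcommand{\test}{C_c^\infty(\Omega)}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\pot}{\mathcal{V}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Ent}{\operatorname{Ent}}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{defn}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{rmrk}[lemma]{Remark}

\title{An Entropy Criterion for the Homogenization of\\
Low-Cost Control Problems in Random Media}
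\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $H$-convergence with weakly converging data, and low-cost control
with a Dirichlet-type cost, for linear uniformly elliptic equations in a
stationary random medium of completely positive entropy. No rate of mixing is
assumed. We find a necessary and sufficient condition for homogenization to
hold uniformly over a deterministic bounded set of data in $\hmo$,
$\Omega\subset\rn$. For a non-constant, statistically isotropic scalar
conductivity, the condition is that the potentials of the data have metric
entropy $o(\eta^{-n})$ in $L^2$ at resolution $\eta$. For anisotropic media the
entropy is measured in a cone of frequencies. A condition of the same form
characterizes the closed convex control sets for which the low-cost problem,
with arbitrary linear terms in the cost, homogenizes however fast the price of
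the control tends to zero. Under that condition we also prove the energy bound
conjectured by Mahadevan and Muthukumar. Finally, we show that ergodicity
cannot replace the hypothesis on the medium.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\rn$, $n\ge1$, be non-empty, open and bounded, with no
condition on its boundary. Let $A^\ve$ and $B^\ve$ be uniformly bounded and
uniformly elliptic matrix fields oscillating on a scale $\ve$, with $B^\ve$
symmetric. Given $f\in\ltoo$, a price $N_\ve>0$ and a non-empty closed convex
set $U\subset\ltoo$, consider the problem of minimizing
\begin{equation}\label{eq:cost}
\frac12\int_\Omega B^\ve\nabla u\cdot\nabla u\,dx
+\frac{N_\ve}{2}\|\theta\|_2^2
\end{equation}
over $\theta\in U$, where the state $u\in\hoz$ solves
\begin{equation}\label{eq:state}
-\dv(A^\ve\nabla u)=f+\theta\quad\text{in }\Omega .
\end{equation}

For a fixed price, the limit $\ve\to0$ was found in \cite{kv,ksjp}. The matrix
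$A^\ve$ is replaced by its $H$-limit $A_0$, and $B^\ve$ by a matrix $B^\sharp$
built from the correctors of $A^\ve$. In the \emph{low-cost} case $N_\ve\to0$,
the optimal controls are a priori bounded only in $\hmo$. They can then
oscillate together with the coefficients, and such data change both the limit
equation \cite[Chapter 13]{tartar} and the limit energy \cite{dmd}.

Earlier work excludes this resonance in one of two ways. The first is a sign
condition or an $L^1$ bound on the data, which gives compactness in $W^{-1,r}$
for $r<2$ \cite{murat,bm}. The positive cone is the control set studied in
\cite{km,mn}. The second is to require that $\ve^\gamma$ times the data be
bounded in $\ltoo$ for some $\gamma<1$, so that they cannot oscillate on the
scale $\ve$ \cite{mn}. In this second way Mahadevan and Muthukumar \cite{mm}
homogenized \eqref{eq:cost}--\eqref{eq:state} for periodic coefficients,
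$N_\ve=\ve$ and arbitrary $U$. They conjectured that $B^\sharp$ bounds the
energy from below for weakly converging data, and asked what happens without
periodicity. In random media, oscillating sources which are stationary jointly
with the coefficients are treated in \cite[\S5.5]{ak}.

Our aim is to determine exactly which sets of data, and which sets of controls,
can be homogenized in a random medium. The answer rests on a third mechanism. A
set which is fixed before the medium is drawn may oscillate freely on the scale
$\ve$, and still contain too few patterns to match the realization.

We assume that the medium is stationary and has \emph{completely positive
entropy} (\S\ref{sec:cpe}). This covers all $\rn$-stationary media with a
finite range of dependence, and all stationary functions of a Poisson process
or of white noise. Let $K_\ve$ and $K_0$ be the solution operators of the
Dirichlet problems for $A^\ve$ and $A_0$. Suppose first that the conductivity
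is scalar, non-constant and rotation invariant in law. Then, for every
deterministic bounded set $\G\subset\hmo$, we prove that
\begin{equation}\label{eq:main}
\sup_{g\in\G}\|K_\ve g-K_0g\|_2\to0\ \text{ a.s.}
\quad\Longleftrightarrow\quad
\lim_{\eta\to0}\eta^nH\big((-\Delta)^{-1}\G,\|\cdot\|_2,\eta\big)=0 .
\end{equation}
Here $H$ is the logarithm of the least number of sets of diameter at most
$\eta$ in a cover. The supremum allows the datum to depend on the realization,
as an optimal control does. When $\G$ is a ball, $H$ has the exact order
$\eta^{-n}$. Thus homogenization fails only for sets whose entropy, along some
sequence of scales, is comparable with that of a whole ball. For a general
matrix, possibly non-symmetric, \eqref{eq:main} holds with the norm in $H$
restricted to a cone of frequencies determined by the correctors
(Theorem~\ref{thm:hconv}).

A criterion of the same form governs the control problem in these media. If
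linear terms are allowed in \eqref{eq:cost}, the minima converge to the
homogenized ones for every vanishing price if and only if the $H^{-1}$-bounded
parts of $U$ satisfy the entropy condition (Corollary~\ref{cor:all}). We also
obtain a necessary and sufficient condition for each single price with
$N_{2\ve}\le CN_\ve$ (Theorem~\ref{thm:control}). For instance, take the
isotropic medium above and $N_\ve=\ve^a$ with $a\ge2$, and let $U$ be spanned
by a set of Dirichlet eigenfunctions of the Laplacian. Then the problem
homogenizes exactly when that set has density zero. The inequality conjectured
in \cite{mm} is false in general, but we prove it almost surely for data
satisfying the entropy condition (Theorem~\ref{thm:energy}).

The model for \eqref{eq:main} is the entropy criterion of Vapnik and
Chervonenkis for uniform laws of large numbers \cite{vc}. The closest result we
know is due to McGoff and Nobel \cite[Theorem 4.7]{mcn}: a dynamically
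generated family of sequences has zero entropy if and only if its mean width
against independent Gaussian variables vanishes. The orthogonality of zero
entropy objects to completely random ones is a classical theme of ergodic
theory \cite{furstenberg,kklr}. In our problem the Gaussian variables are
replaced by the gradient of a corrector, a non-local and non-linear function of
the medium. The main difficulty is to bound its width from below without any
independence. We do this with Riesz products, used as in the theory of Sidon
sets, which we build from martingale differences of the medium.

The tools are collected in \S\ref{sec:prelim}, and the estimates relating
entropy to width are proved in \S\ref{sec:thin}. We apply them to weak data and
energies in \S\ref{sec:energy}, and to the control problem in
\S\ref{sec:control}. In \S\ref{sec:ergodic} we describe what changes when the
medium is merely ergodic.

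\section{Preliminaries}\label{sec:prelim}

Functions in $\hoz$ are extended by zero. For $g\in\hmo$ we put
$w_g=(-\Delta)^{-1}g\in\hoz$ and $\|g\|_{-1}=\|\nabla w_g\|_2$. We write
$Y=(0,1)^n$, $\hat w(k)=\int w(x)e^{-2\pi ik\cdot x}dx$, and
$\rho_t=t^{-n}\rho(\cdot/t)$ for a convolution kernel $\rho$. Constants $C$ do
not depend on $\ve$.

\subsection{Stationary media}

The facts in this subsection can be found in \cite[Chapter 7]{jko} and
\cite{pv,tartar}. Let $(\tau_y)_{y\in\rn}$ be a measurable, measure preserving
and ergodic action on a standard probability space $(\Xi,\mathcal F,\PP)$. For
a function $F$ on $\Xi$, put $F^\ve(x)=F(\tau_{x/\ve}\omega)$. If
$F\in L^r(\Xi)$ with $r=1$ or $2$, then $F^\ve\rightharpoonup\E F$ in
$L^r_{\rm loc}(\rn)$ almost surely. By Stone's theorem,
\[
F\circ\tau_y=\int_{\rn}e^{2\pi ik\cdot y}\,Q(dk)F,\qquad F\in L^2(\Xi),
\]
for a projection-valued measure $Q$. The spectral measure of a scalar or vector
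field $F$ is $\mu_F(S)=\E|Q(S)F|^2$. It is even when $F$ is real.

Let $\pot\subset L^2(\Xi)^n$ be the space of fields with mean zero and
curl-free realizations. Its orthogonal complement is the space of
\emph{solenoidal} fields, those with divergence-free realizations.

Fix $A,B\in L^\infty(\Xi)^{n\times n}$, both uniformly elliptic, with $B$
symmetric. The corrector matrix $P$ is defined by requiring that
$Pe_i-e_i\in\pot$ and that $APe_i$ be solenoidal. Set
\[
A_0=\E(AP),\qquad B^\sharp=\E(P^tBP).
\]
Let $K_\ve,K_0:\hmo\to\hoz$ be the inverses of $-\dv(A^\ve\nabla\cdot)$ and
$-\dv(A_0\nabla\cdot)$, and let
\[
b_\ve(f,g)=\int_\Omega B^\ve\nabla K_\ve f\cdot\nabla K_\ve g\,dx,\qquad
b_0(f,g)=\int_\Omega B^\sharp\nabla K_0f\cdot\nabla K_0g\,dx .
\]
Both $b_\ve(g,g)$ and $b_0(g,g)$ are comparable to $\|g\|_{-1}^2$, with
deterministic constants. Almost surely, $A^\ve$ $H$-converges to $A_0$ and
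\begin{equation}\label{eq:corr}
\nabla K_\ve f-P^\ve\nabla K_0f\to0\ \text{ in }\ltoo^n
\quad\text{whenever }K_0f\in\test .
\end{equation}
By density it follows that, almost surely,
\begin{equation}\label{eq:fixed}
b_\ve(f,g)\to b_0(f,g)\quad\text{for all }f,g\in\hmo .
\end{equation}

\subsection{Metric entropy}

For a set $S$ with a seminorm or pseudometric $d$, let $H(S,d,\eta)$ be the
logarithm of the least number of sets of diameter at most $\eta$ which cover
$S$. Entropies and suprema of non-negative quantities over the empty set are
zero. We use three standard facts.
\begin{enumerate}[(a)]
\item If $d\le d_1+d_2$, then
$H(S,d,\eta_1+\eta_2)\le H(S,d_1,\eta_1)+H(S,d_2,\eta_2)$.
\item If $(G_s)_{s\in S}$ is a centred Gaussian process and
$d(s,t)^2=\E(G_s-G_t)^2$, then Sudakov's inequality
\cite[Theorem 3.18]{lt} gives
\begin{equation}\label{eq:sud}
\eta^2H(S,d,\eta)\le C\Big(\E\sup_{s\in S}|G_s|\Big)^2 .
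\end{equation}
\item For an ellipsoid $S$ with semi-axes $a_j\to0$ in a real Hilbert space,
comparison of volumes gives
\begin{equation}\label{eq:ell}
\sum_j\log^+(a_j/\eta)\le H(S,\|\cdot\|,\eta)\le\sum_j\log^+(12a_j/\eta).
\end{equation}
\end{enumerate}
The $j$th Dirichlet eigenvalue of a bounded open set $O$ is comparable to
$j^{2/n}$. Hence a ball of $H^1_0(O)$ has $L^2$-entropy of order $\eta^{-n}$,
and
\begin{equation}\label{eq:h2}
H\big(\{w\in H_0^1(O):\|\Delta w\|_2\le L\},\|\cdot\|_2,\eta\big)
\le C(L/\eta)^{n/2}.
\end{equation}

\subsection{Completely positive entropy}\label{sec:cpe}

Let $\Ent$ denote Shannon entropy, and $\prec$ the lexicographic order on
$\zn$. The entropy rate of a function $\xi$ on $\Xi$ with finitely many values
is
\begin{equation}\label{eq:rate}
\lim_{L\to\infty}L^{-n}\Ent\big(\xi\circ\tau_z:z\in\{1,\dots,L\}^n\big)
=\Ent\big(\xi\mid\xi\circ\tau_z,\ z\prec0\big);
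\end{equation}
see \cite{conze}. The events whose indicators have entropy rate zero form the
\emph{Pinsker $\sigma$-algebra} $\Pi$, which is invariant under every $\tau_y$.
We write
\[
F^\Pi=\E(F\mid\Pi),\qquad F^\circ=F-F^\Pi .
\]
These projections commute with translations. So they commute with $Q$, and they
preserve $\pot$ and the solenoidal fields. The medium has \emph{completely
positive entropy} if $\Pi$ is trivial.

This holds whenever $\mathcal F$ is generated by a stationary field or point
process whose tail $\sigma$-algebra at spatial infinity is trivial, which
includes the examples in the introduction. Indeed, let $\xi$ depend on a
bounded region and let $E\in\Pi$. The entropy rate of $\xi$ along $L\zn$ is at
most $\Ent(\xi\mid1_E)$. By \eqref{eq:rate} and tail triviality, it tends to
$\Ent(\xi)$ as $L\to\infty$. Thus $E$ is independent of every such $\xi$.

Call a real function $D$ on $\Xi$ \emph{multiplicative} if $|D|\le1$ and, with
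$D_z=D\circ\tau_z$,
\[
\E\prod_{z\in S}D_z=0\quad\text{for every finite non-empty }S\subset\zn .
\]
All translates $D\circ\tau_y$, $y\in\rn$, are then multiplicative.

\begin{lemma}\label{lm:span}
For real $F\in L^2(\Xi)$, the function $F^\circ$ lies in the closed span of the
multiplicative functions, and $\mu_{F^\circ}$ is absolutely continuous.
\end{lemma}
\begin{proof}
For the first claim, let $X$ be orthogonal to all multiplicative functions. We
must show that $X$ is $\Pi$-measurable. Fix $t\in\mathbb R$ and put
\[
\xi=1_{\{X>t\}},\qquad \bar\xi=\E(\xi\mid\xi\circ\tau_z,\ z\prec0),\qquad
D=\xi-\bar\xi .
\]
Conditioning on the past of the largest point of $S$ shows that $D$ is
multiplicative. Therefore
\[
0=\E\big((X-t)D\big)=\E\big((X-t)^+(1-\bar\xi)+(X-t)^-\bar\xi\big).
\]
It follows that $\bar\xi\ge\xi$, and the two are equal because they have the
same mean. By \eqref{eq:rate}, $\{X>t\}\in\Pi$.

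For multiplicative $D$ the functions $D_z$ are orthogonal, so the image of
$\mu_D$ on $\rn/\zn$ is a multiple of Lebesgue measure. Hence $Q(S)D=0$ for
every Lebesgue null set $S$. This property passes to the closed span.
\end{proof}

The next lemma is a continuous form of Azuma's inequality \cite{azuma}.

\begin{lemma}\label{lm:azuma}
If $D$ is multiplicative, $\psi\in L^1(\rn)$ is real and $\|\psi\|_2\le1$, then
\[
\PP\Big(\Big|\int\psi D^\ve dx\Big|>\delta\Big)
\le2\exp(-\delta^2\ve^{-n}/2),\qquad\delta>0 .
\]
\end{lemma}
\begin{proof}
Since $e^{aD}\le\cosh a+D\sinh a$, we have
$\E\exp(\sum a_zD_z)\le\exp(\frac12\sum a_z^2)$ for summable $(a_z)$. Write
$\int\psi D^\ve dx=\int_YS_y\,dy$, where
$S_y=\sum_z\ve^n\psi(\ve(y+z))D\circ\tau_{y+z}$. Let $a(y)$ be the $\ell^2$
norm of the coefficients of $S_y$. Then $\bar a=\int_Ya\le\ve^{n/2}$, and we
may assume $\bar a>0$. Jensen's inequality for the measure $a(y)\,dy/\bar a$
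gives
\[
\E\exp\Big(t\int_YS_y\,dy\Big)
\le\int_{\{a>0\}}\E\exp\big(t\bar aS_y/a(y)\big)\frac{a(y)}{\bar a}\,dy
\le e^{t^2\ve^n/2}.
\]
Now use Markov's inequality with $t=\pm\delta\ve^{-n}$.
\end{proof}

\section{Thin sets of data}\label{sec:thin}

In this section the medium is only assumed ergodic. To take the price into
account later, we let the set of data grow as $\ve$ decreases. A \emph{family}
$\G=(\G_\ve)_{\ve>0}$ consists of deterministic subsets of a fixed ball of
$\hmo$, with $\G_\ve\subset\G_{\ve'}$ for $\ve'<\ve$. A single bounded set is
regarded as a constant family. We put
\[
W_\ve=\{w_g:g\in\G_\ve\},\qquad \G^\lambda_\ve=\G_{\lambda\ve}\quad(\lambda>0).
\]
In the proofs of this section we normalize so that $\|\nabla w\|_2\le1$ on
$W_\ve$.

Sets of frequencies are considered up to Lebesgue null sets. A \emph{cone} is a
measurable set $\cone\subset\rn$ with $\lambda\cone=\cone$ for all
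$\lambda\ne0$. It defines a seminorm by
$\|w\|_\cone^2=\int_\cone|\hat w|^2dk$.

\begin{defn}
A family $\G$ is \emph{$\cone$-thin} if
\[
\lim_{\ve\to0}\ve^nH(W_\ve,\|\cdot\|_\cone,\delta\ve)=0
\quad\text{for every }\delta>0 .
\]
It is \emph{thin} if this holds for $\cone=\rn$, and hence for every cone.
\end{defn}

If $\G$ is $\cone$-thin, so is each $\G^\lambda$. For a single set, thinness is
the condition on the right of \eqref{eq:main}.

We first localize this notion in frequency. For real $m\in L^2(\rn)$ let
\[
|w|_{m,\ve}^2=\int m(\ve k)^2\,|\widehat{\nabla w}(k)|^2dk .
\]
Call $m$ \emph{negligible} for $\G$ if
$\ve^nH(W_\ve,|\cdot|_{m,\ve},\delta)\to0$ for every $\delta>0$.

\begin{lemma}\label{lm:small}
If $S\subset\hoz$ and $\|\nabla(w-w')\|_{3/2}\le d$ for all $w,w'\in S$, then
\[
\ve^nH(S,|\cdot|_{m,\ve},\delta)\le C\|m\|_2^2\,d^2/\delta^2 .
\]
\end{lemma}
\begin{proof}
Let $Z$ be a centred stationary Gaussian field with $n$ independent components,
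each with spectral density $\frac12(m(\ve k)^2+m(-\ve k)^2)$. Fix $w_0\in S$.
The process $G_w=\int Z\cdot\nabla(w-w_0)\,dx$ has the pseudometric
$|\cdot|_{m,\ve}$, and
\[
\E\sup_{w\in S}|G_w|\le d\,\E\|Z\|_{L^3(\Omega)}\le Cd\,\ve^{-n/2}\|m\|_2 .
\]
The result follows from \eqref{eq:sud}.
\end{proof}

By this lemma and the subadditivity of entropy, the negligible functions form a
closed subspace of $L^2(\rn)$. If it contains $m$, it contains every $m'$ with
$|m'|\le|m|$. It is therefore equal to $L^2(S_\G)$ for a Borel set $S_\G$,
namely the union of the sets $\{m_j\ne0\}$ over a dense sequence $(m_j)$ in the
subspace. Replacing $\ve$ by $\lambda\ve$ in the definition gives
\begin{equation}\label{eq:dil}
S_\G=\lambda S_{\G^\lambda}.
\end{equation}

\begin{lemma}\label{lm:cone}
A family $\G$ is $\cone$-thin if and only if $\cone\subset S_\G$.
\end{lemma}
\begin{proof}
For $0<r<1$, let $m$ be the indicator of $\cone\cap\{|k|\le1/r\}$. Then
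$|w|_{m,\ve}\le2\pi(r\ve)^{-1}\|w\|_\cone$. So $\cone$-thinness makes every
such $m$ negligible, that is, $\cone\subset S_\G$.

Conversely, let $\cone\subset S_\G$. Fix $\zeta\in C_c^\infty(\rn)$ with
$|\hat\zeta|\ge1$ on the unit ball. Splitting the frequencies at $|\ve k|=1/r$
and $|\ve k|=r$ gives
\[
\ve^{-1}\|w\|_\cone\le r\|\nabla w\|_2+r^{-1}|w|_{m,\ve}
+\ve^{-1}\|\zeta_{\ve/r}*w\|_2 .
\]
Consider the entropy of $W_\ve$ at resolution $\delta$ for each seminorm on the
right. The first is zero if $2r\le\delta$, and the second is $o(\ve^{-n})$. For
$\ve<r$, the functions $\zeta_{\ve/r}*w$ are supported in a fixed ball, and
their Laplacians have $L^2$ norm at most $Cr/\ve$. By \eqref{eq:h2}, the third
entropy is at most $C(r/\delta)^{n/2}\ve^{-n}$. Hence
\[
\limsup_{\ve\to0}\ve^nH(W_\ve,\|\cdot\|_\cone,3\delta\ve)
\le C(r/\delta)^{n/2},
\]
and we let $r\to0$.
\end{proof}

We now show that small entropy rules out resonance.

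\begin{prop}\label{prop:upper}
Let $\Theta\in L^2(\Xi)^n$ satisfy $\Theta=\Theta^\circ$ and
$\mu_\Theta(\rn\setminus S_\G)=0$. Then, almost surely,
\[
\lim_{\ve\to0}\sup_{w\in W_\ve}
\Big|\int_\Omega\varphi\,\Theta^\ve\cdot\nabla w\,dx\Big|=0
\quad\text{for all }\varphi\in\test .
\]
\end{prop}
\begin{proof}
By density it is enough to treat one $\varphi$, with $|\varphi|\le1$. Fix
$\eta>0$. Lemma~\ref{lm:span} provides $\Theta_1=\sum_{l=1}^Lc_lD^{(l)}$, with
$c_l\in\rn$ and $D^{(l)}$ multiplicative, such that
$\|\Theta-\Theta_1\|_{L^2(\Xi)}\le\eta$. Put $\kappa=1+\sum|c_l|$ and
$\delta=\eta/\kappa$.

Choose a symmetric compact set $S\subset S_\G$ with
$\mu_\Theta(\rn\setminus S)\le\eta^2$. Then choose an even
$m\in C_c^\infty(\rn)$ with $1_S\le m\le1$. Since $1_S$ is negligible,
Lemma~\ref{lm:small} shows that, if $\|m-1_S\|_2$ is small enough,
\begin{equation}\label{eq:few}
H(W_\ve,|\cdot|_{m,\ve},\delta)\le\delta^2\ve^{-n}/4
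\quad\text{for all small }\ve .
\end{equation}
Let $\rho$ be the real even Schwartz function with $\hat\rho=m$, and let
\[
\Theta_2=\int\rho(y)\,\Theta_1\circ\tau_y\,dy=\int m(k)\,Q(dk)\Theta_1 .
\]
Then $\|\Theta-\Theta_2\|_{L^2(\Xi)}\le2\eta$. Define
\[
\ell_\ve(w)=\int\varphi\,\Theta_2^\ve\cdot\nabla w\,dx
=\int\Theta_1^\ve\cdot\big(\rho_\ve*(\varphi\nabla w)\big)\,dx .
\]
For $w\in W_\ve$ we have $\|\rho_\ve*(\varphi\nabla w)\|_2\le1$. So
Lemma~\ref{lm:azuma}, applied to each $D^{(l)}$, gives
\[
\PP(|\ell_\ve(w)|>\eta)\le2L\exp(-\delta^2\ve^{-n}/2).
\]
Moreover, $|\Theta_1|\le\kappa$ and
$\|\rho_\ve*(\varphi\nabla v)-\varphi\,(\rho_\ve*\nabla v)\|_1
\le C\ve\|\nabla v\|_2$ for $v\in\hoz$. Hence
\[
|\ell_\ve(w)-\ell_\ve(w')|\le\kappa|\Omega|^{1/2}|w-w'|_{m,\ve}+C\ve,
\qquad w,w'\in W_\ve .
\]
Take one point of $W_\ve$ in each set of a cover given by \eqref{eq:few}. For
small $\ve$ we obtain
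\[
\PP\Big(\sup_{W_\ve}|\ell_\ve|>(2+|\Omega|^{1/2})\eta\Big)
\le2L\exp(-\delta^2\ve^{-n}/4).
\]
This is summable along $\ve_j=j^{-1/2}$, so the Borel--Cantelli lemma applies
along that sequence.

If $\ve_j\le\ve\le\ve_{j-1}$, then $W_\ve\subset W_{\ve_j}$. The realizations of
$\Theta_2$ are uniformly Lipschitz, so also
$|\Theta_2^\ve-\Theta_2^{\ve_j}|\le C(\sqrt j-\sqrt{j-1})$ on $\Omega$.
Consequently, almost surely,
\[
\limsup_{\ve\to0}\sup_{W_\ve}|\ell_\ve|\le(2+|\Omega|^{1/2})\eta .
\]
By the ergodic theorem,
$\lim\|\Theta^\ve-\Theta_2^\ve\|_{\ltoo}\le2|\Omega|^{1/2}\eta$ almost surely.
We conclude by letting $\eta\to0$ along a sequence.
\end{proof}

The converse depends on the next lemma, which extracts independent signs from a
dependent field. Let $(s_z)_{z\in\zn}$ be independent symmetric signs, with
expectation $\E_s$.

\begin{lemma}\label{lm:riesz}
Let $X$ be a square integrable function on $\Xi$ with values in a separable
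Hilbert space, with $\E X=0$. Let $\sigma\le\|\cdot\|$ be a seminorm on that
space. For multiplicative $D$, finite $\Lambda\subset\zn$ and $0<r\le1$,
\[
\E_s\,\sigma\Big(\sum_{z\in\Lambda}s_z\E(D_zX)\Big)
\le r^{-1}\E\sigma(X)+r\big(\E\|X\|^2\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The product $\pi_r(s,\omega)=\prod_{z\in\Lambda}(1+rs_zD_z(\omega))$ is
non-negative and has mean one in each of $s$ and $\omega$ separately. Put
\[
X_r(s)=\E(\pi_r(s,\cdot)X)
=\sum_{S\subset\Lambda}r^{|S|}\Big(\prod_{z\in S}s_z\Big)x_S,
\qquad x_S=\E\Big(X\prod_{z\in S}D_z\Big).
\]
Jensen's inequality gives $\E_s\sigma(X_r)\le\E\sigma(X)$ and
$\sum_S\|x_S\|^2=\E_s\|X_1\|^2\le\E\|X\|^2$. The term of $X_r$ with
$S=\emptyset$ vanishes. The sum of the terms with $|S|\ge2$ has mean square
norm at most $r^4\E\|X\|^2$. Subtract this sum and divide by $r$.
\end{proof}

\begin{prop}\label{prop:lower}
Let $\Theta_1,\dots,\Theta_n\in\pot$. Suppose that, for every $p\in\test$,
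\begin{equation}\label{eq:hyp}
\sup_{w\in W_\ve}\Big|\sum_j\int_\Omega\partial_jp\;
\Theta_j^\ve\cdot\nabla w\,dx\Big|\to0\quad\text{in probability}.
\end{equation}
Then $\mu_{\Theta_i^\circ}(\rn\setminus S_\G)=0$ for every $i$.
\end{prop}
\begin{proof}
On $L^2(\Omega;\mathbb C^n)$ consider the seminorm
$\sigma_\ve(X)=\sup_{w\in W_\ve}|\int X\cdot\nabla w|\le\|X\|_2$. For
$\gamma\in L^2(\rn;\mathbb C^n)$ write $\gamma^{\ve,z}(x)=\gamma(x/\ve-z)$. The
function $\sum_z|\gamma(\cdot-z)|^2$ is periodic with mean $\|\gamma\|_2^2$, so
\begin{equation}\label{eq:hs}
\sum_{z\in\zn}\|\gamma^{\ve,z}\|^2_{\ltoo}\le C\|\gamma\|_2^2,\qquad\ve\le1 .
\end{equation}
Therefore
\[
\mathcal R(\gamma)=\limsup_{\ve\to0}\E_s\,\sigma_\ve
\Big(\sum_{z\in\zn}s_z\gamma^{\ve,z}\Big)
\]
is a continuous seminorm on $L^2(\rn;\mathbb C^n)$.

Fix a multiplicative $D$, and put $\gamma_j(y)=\E(D\;\Theta_j\circ\tau_y)$.
These fields are curl-free. Bessel's inequality for the orthogonal system
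$(D_z)$ gives
\begin{equation}\label{eq:bessel}
\sum_z|\gamma_j(y-z)|^2\le\E|\Theta_j|^2\quad\text{for every }y .
\end{equation}
In particular $\gamma_j\in L^2(\rn)^n$.

\emph{Step 1: $\mathcal R(\gamma_i)=0$.} Let $O\subset\Omega$ be compact. Choose
$d>0$ and $p\in\test$ with $p=x_i$ on the $2d$-neighbourhood of $O$. Put
\[
X_\ve=\sum_j\partial_jp\,\Theta_j^\ve,\qquad
\Lambda_\ve=\{z\in\zn:\operatorname{dist}(\ve z,O)<d\}.
\]
We have $\E X_\ve=0$ and $\E\|X_\ve\|_2^2\le C$. So \eqref{eq:hyp} implies
$\E\sigma_\ve(X_\ve)\to0$. Applying Lemma~\ref{lm:riesz}, and letting first
$\ve\to0$ and then $r\to0$, we get
\begin{equation}\label{eq:rad}
\E_s\,\sigma_\ve\Big(\sum_{z\in\Lambda_\ve}s_z\E(D_zX_\ve)\Big)\to0 .
\end{equation}
Now $\E(D_zX_\ve)=\sum_j\partial_jp\,\gamma_j^{\ve,z}$. For $z\in\Lambda_\ve$,
this equals $\gamma_i^{\ve,z}$ wherever $|x-\ve z|<d$. By \eqref{eq:hs}, applied
to the tails $\gamma_j1_{\{|y|\ge d/\ve\}}$,
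\[
\sum_{z\in\Lambda_\ve}\|\E(D_zX_\ve)-\gamma_i^{\ve,z}\|^2_{\ltoo}\to0 .
\]
For $z\notin\Lambda_\ve$ we use the same tail estimate on $O$, and
\eqref{eq:bessel} on $\Omega\setminus O$. This gives
\[
\sum_{z\notin\Lambda_\ve}\|\gamma_i^{\ve,z}\|^2_{\ltoo}
\le|\Omega\setminus O|\,\E|\Theta_i|^2+o(1).
\]
With \eqref{eq:rad} we obtain
$\mathcal R(\gamma_i)^2\le|\Omega\setminus O|\,\E|\Theta_i|^2$. Let $O$ exhaust
$\Omega$.

\emph{Step 2: $\hat\gamma_i$ vanishes outside $S_\G$.} Step 1 applies to every
$D\circ\tau_y$. So $\mathcal R$ vanishes on the closed complex span of the
translates of $\gamma_i$. Let $T$ be a translate of $Y$, and define $\gamma$ by
$\hat\gamma=1_T\hat\gamma_i$. If $\beta$ is orthogonal to all translates of
$\gamma_i$, then $\hat\gamma_i\cdot\overline{\hat\beta}=0$ almost everywhere,
and $\beta$ is orthogonal to $\gamma$. Thus $\gamma$ lies in that span, and
$\mathcal R(\gamma)=0$.

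Let $\xi_z,\xi_z'$ be independent standard Gaussian variables. Split $\xi_z$
according to whether $|\xi_z|\le t$. The contraction principle
\cite[Theorem 4.4]{lt} for the bounded part, and \eqref{eq:hs} for the rest,
give
\[
\limsup_{\ve\to0}\E\,\sigma_\ve\Big(\sum_z\xi_z\gamma^{\ve,z}\Big)
\le t\mathcal R(\gamma)
+C\|\gamma\|_2\big(\E\,\xi_0^21_{\{|\xi_0|>t\}}\big)^{1/2}.
\]
Letting $t\to\infty$, we see that the left side is zero. Set
\[
a_z(w)=\int\gamma^{\ve,z}\cdot\nabla w\,dx
=\int_T\hat\gamma(k)\cdot\widehat{\nabla w}(-k/\ve)\,e^{-2\pi ik\cdot z}dk
\]
and $G_w=\sum_z(\xi_z\operatorname{Re}a_z(w)+\xi'_z\operatorname{Im}a_z(w))$. We
have just shown that $\E\sup_{W_\ve}|G_w|\to0$. Both $\hat\gamma(k)$ and
$\widehat{\nabla w}(-k/\ve)$ are parallel to $k$. Parseval's identity on $T$
therefore yields
\[
\E G_w^2=\int_T|\hat\gamma(k)|^2|\widehat{\nabla w}(k/\ve)|^2dk
=\ve^n|w|^2_{m,\ve},\qquad m=|\hat\gamma| .
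\]
By \eqref{eq:sud}, $m$ is negligible. As $T$ is arbitrary, the claim follows.

\emph{Step 3: conclusion.} The vector measure $S\mapsto\E(D\,Q(S)\Theta_i)$ has
inverse Fourier transform $\gamma_i$, so it equals $\hat\gamma_i\,dk$. Put
$S'=\rn\setminus S_\G$. By Step 2, the components of $Q(S')\Theta_i$ are
orthogonal to every multiplicative function. Since $Q(S')\Theta_i^\Pi$ is
$\Pi$-measurable, Lemma~\ref{lm:span} gives
\[
\mu_{\Theta_i^\circ}(S')=\E\big(\Theta_i^\circ\cdot Q(S')\Theta_i\big)=0 .
\qedhere
\]
\end{proof}

\section{Weak data and energy bounds}\label{sec:energy}

For $F\in L^2(\Xi)^n$, the Lax--Milgram theorem gives a unique
$\Theta_F\in\pot$ such that $F-A^t\Theta_F$ is solenoidal. We need two cases:
\[
\Phi_i=\Theta_{A^te_i},\qquad\Psi_i=\Theta_{BPe_i}.
\]
Here $-\Phi_i$ is the gradient of the corrector for $A^t$, and $\Psi_i$ is a
stationary version of the adjoint corrector of \cite{ksjp}. The following lemma
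adapts the pairing of weak data with adjoint correctors from
\cite[Chapter 13]{tartar}.

\begin{lemma}\label{lm:transfer}
Let $F\in L^2(\Xi)^n$ and $\bar F=\E(P^tF)$. Almost surely, for every
$\varphi\in\test$ and uniformly for $g$ in bounded subsets of $\hmo$,
\begin{equation}\label{eq:transfer}
\int_\Omega\varphi\,(F^\ve-\bar F)\cdot\nabla K_\ve g\,dx
=\int_\Omega\varphi\,\Theta_F^\ve\cdot\nabla w_g\,dx+o(1).
\end{equation}
\end{lemma}
\begin{proof}
The field $Z=F-A^t\Theta_F-\bar F$ is solenoidal. It has mean zero, because
\[
\E\big((F-A^t\Theta_F)\cdot e_j\big)=\E\big((F-A^t\Theta_F)\cdot Pe_j\big)
=\E(F\cdot Pe_j).
\]
Let $v=K_\ve g$. Then
$\int\varphi Z^\ve\cdot\nabla v=-\int vZ^\ve\cdot\nabla\varphi=o(1)$, since
$Z^\ve\cdot\nabla\varphi\to0$ strongly in $\hmo$. On a ball containing $\Omega$
write $\Theta_F^\ve=\nabla\chi_\ve$, with $\chi_\ve$ of mean zero. By Rellich's
theorem, $\chi_\ve\to0$ in $L^2$. Testing $\dv(A^\ve\nabla v)=\Delta w_g$ with
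$\varphi\chi_\ve$ gives
\[
\int\varphi\,\Theta_F^\ve\cdot A^\ve\nabla v\,dx
=\int\varphi\,\Theta_F^\ve\cdot\nabla w_g\,dx+o(1).
\]
Adding the two relations proves the lemma.
\end{proof}

In our two cases $\bar F$ is $A_0^te_i$ and $B^\sharp e_i$. Let $p\in\test$ and
take $\varphi=\partial_ip$. Since
$\int A_0\nabla K_0g\cdot\nabla p=\int A^\ve\nabla K_\ve g\cdot\nabla p$, the
first case gives
\begin{equation}\label{eq:idA}
\int_\Omega A_0\nabla(K_\ve g-K_0g)\cdot\nabla p\,dx
=-\sum_i\int_\Omega\partial_ip\;\Phi_i^\ve\cdot\nabla w_g\,dx+o(1).
\end{equation}
With \eqref{eq:corr}, the second case gives, for $f=-\dv(A_0\nabla p)$,
\begin{equation}\label{eq:idB}
b_\ve(f,g)-\int_\Omega B^\sharp\nabla p\cdot\nabla K_\ve g\,dx
=\sum_i\int_\Omega\partial_ip\;\Psi_i^\ve\cdot\nabla w_g\,dx+o(1).
\end{equation}
The errors tend to zero almost surely, uniformly on bounded sets of data.

By Lemma~\ref{lm:span}, the measures $\sum_i\mu_{\Phi_i^\circ}$ and
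$\sum_i(\mu_{\Phi_i^\circ}+\mu_{\Psi_i^\circ})$ have densities. Let $\Sigma_A$
and $\Sigma_{A,B}$ be the sets where these densities are positive. The
\emph{cones of the medium} are
\[
\cone_A=\bigcup_{\lambda\in\mathbb Q,\,\lambda>0}\lambda\Sigma_A
\quad\subset\quad
\cone_{A,B}=\bigcup_{\lambda\in\mathbb Q,\,\lambda>0}\lambda\Sigma_{A,B}.
\]
They are cones in our sense, because the measures are even and dilations act
continuously on $L^1_{\rm loc}$.

\begin{lemma}\label{lm:iso}
Suppose that the medium has completely positive entropy and that $A=aI$, where
$a$ is non-constant and the law of $(a\circ\tau_y)_{y\in\rn}$ is invariant under
rotations. Then $\cone_A=\cone_{A,B}=\rn$ for every $B$.
\end{lemma}
\begin{proof}
Here $\Phi_i^\circ=\Phi_i$. If all the $\Phi_i$ vanished, every $ae_i$ would be
solenoidal, and $a$ would be constant by ergodicity. So $|\Sigma_A|>0$. The
matrix $\Phi$ with columns $\Phi_i$ is determined by $a$. For a rotation
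$\mathsf R$, it becomes $\mathsf R^t\Phi(\mathsf R\,\cdot)\mathsf R$ when $a$ is
replaced by $a(\mathsf R\,\cdot)$. Hence $\sum_i\mu_{\Phi_i}$ is rotation
invariant. A rotation invariant cone of positive measure is $\rn$.
\end{proof}

We can now prove the criterion. For a constant family, and with
Lemma~\ref{lm:iso}, it gives \eqref{eq:main}. Write
$e_\ve(S)=\sup_{g\in S}\|K_\ve g-K_0g\|_2$.

\begin{thm}\label{thm:hconv}
Let the medium have completely positive entropy, and let $\G$ be a family. The
following are equivalent.
\begin{enumerate}[(i)]
\item $\G$ is $\cone_A$-thin.
\item For each $\lambda>0$, $e_\ve(\G_{\lambda\ve})\to0$ almost surely.
\item For each $\lambda>0$, $e_\ve(\G_{\lambda\ve})\to0$ in probability.
\end{enumerate}
If they hold, then almost surely every sequence with
\begin{equation}\label{eq:seq}
\ve_j\to0,\qquad g_j\in\G_{\ve_j},\qquad g_j\rightharpoonup g\ \text{ in }\hmo
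\end{equation}
satisfies $K_{\ve_j}g_j\rightharpoonup K_0g$ in $\hoz$ and
$A^{\ve_j}\nabla K_{\ve_j}g_j\rightharpoonup A_0\nabla K_0g$ in $\ltoo^n$.
\end{thm}
\begin{proof}
Assume (i). Each $\G^\lambda$ is $\cone_A$-thin, so
$\Sigma_A\subset S_{\G^\lambda}$ by Lemma~\ref{lm:cone}. By
Proposition~\ref{prop:upper}, the right side of \eqref{eq:idA} tends to zero
uniformly on $\G_{\lambda\ve}$, almost surely and for all $p$. The functions
$\dv(A_0^t\nabla p)$ are dense in $\hmo$, and $K_\ve g-K_0g$ is bounded in
$\hoz$. So $K_\ve g_\ve-K_0g_\ve\rightharpoonup0$ in $\hoz$ for every choice of
$g_\ve\in\G_{\lambda\ve}$. This proves the convergence of the solutions along
\eqref{eq:seq} and, by Rellich's theorem, (ii). In the same way,
\eqref{eq:transfer} with $F=A^te_i$ gives
$(A^{\ve_j}-A_0)\nabla K_{\ve_j}g_j\rightharpoonup0$, so the fluxes converge.

Clearly (ii) implies (iii). Assume (iii). The left side of \eqref{eq:idA} is
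bounded by $\|\dv(A_0^t\nabla p)\|_2\|K_\ve g-K_0g\|_2$. Hence
Proposition~\ref{prop:lower} applies to $\G^\lambda$ and the $\Phi_i$, and gives
$\Sigma_A\subset S_{\G^\lambda}$. By \eqref{eq:dil},
$\lambda\Sigma_A\subset S_\G$ for every $\lambda>0$. Thus $\cone_A\subset S_\G$,
which is (i) by Lemma~\ref{lm:cone}.
\end{proof}

\begin{rmrk}
The cone can be proper when $n\ge2$. Let $\chi_1,\dots,\chi_n$ be small
multiples of bounded stationary fields, convolved with a real Schwartz kernel
whose Fourier transform is supported in a narrow cone. Put
$Pe_i=e_i+\nabla\chi_i$ and $A=(\det P)(PP^t)^{-1}$. Then $AP$ is the cofactor
matrix of $P$, whose columns are solenoidal. So $\Phi_i=-\nabla\chi_i$, and
$\cone_A$ lies in the chosen cone.
\end{rmrk}

We turn to the energy. Conjecture 1 of \cite{mm} asserts that
\begin{equation}\label{eq:conj}
\liminf_{\ve\to0}b_\ve(g_\ve,g_\ve)\ge b_0(g,g)
\end{equation}
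whenever $g_\ve\rightharpoonup g$ and $K_\ve g_\ve\rightharpoonup K_0g$. Some
restriction on the data is unavoidable. If $n=1$ and $A=1$, every weakly
converging sequence in $\hoz$ is allowed as a sequence of solutions. The best
lower bound then involves the harmonic mean of $B$, whereas $B^\sharp$ is its
arithmetic mean. Thinness is a sufficient restriction, and under it we can
identify the excess energy.

\begin{thm}\label{thm:energy}
Let the medium have completely positive entropy, and let $\G$ be
$\cone_{A,B}$-thin. Almost surely, every sequence \eqref{eq:seq} satisfies
\begin{equation}\label{eq:cross}
b_{\ve_j}(f,g_j)\to b_0(f,g)\quad\text{for all }f\in\hmo
\end{equation}
and
\begin{equation}\label{eq:pyth}
b_{\ve_j}(g_j,g_j)=b_0(g,g)+b_{\ve_j}(g_j-g,g_j-g)+o(1).
\end{equation}
In particular \eqref{eq:conj} holds along the sequence, and the energies
converge to $b_0(g,g)$ if and only if $g_j\to g$ strongly in $\hmo$.
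\end{thm}
\begin{proof}
Lemma~\ref{lm:cone} and Proposition~\ref{prop:upper} show that the right side of
\eqref{eq:idB} tends to zero uniformly on $\G_\ve$. Theorem~\ref{thm:hconv}
gives $K_{\ve_j}g_j\rightharpoonup K_0g$. So \eqref{eq:cross} holds when
$K_0f\in\test$, and by density for all $f$. Finally,
\[
b_{\ve_j}(g_j,g_j)-b_{\ve_j}(g_j-g,g_j-g)=2b_{\ve_j}(g,g_j)-b_{\ve_j}(g,g),
\]
and the right side tends to $b_0(g,g)$ by \eqref{eq:cross} and
\eqref{eq:fixed}.
\end{proof}

\begin{cor}
Let the medium have completely positive entropy, and let $\ve_j$ decrease with
$\ve_j^n\log j\to0$. For every deterministic sequence $g_j\rightharpoonup g$ in
$\hmo$, almost surely $K_{\ve_j}g_j\rightharpoonup K_0g$ in $\hoz$ and
\eqref{eq:conj} holds along the sequence.
\end{cor}
\begin{proof}
The family $\G_\ve=\{g_j:\ve_j\ge\ve\}$ satisfies $\ve^n\log\#\G_\ve\to0$, so it
is thin.
\end{proof}

\section{Dirichlet-type cost functional --- Random case}\label{sec:control}

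Throughout this section the medium has completely positive entropy, and
$U\subset\ltoo$ is deterministic, non-empty, closed and convex. Let $V$ be its
closure in $\hmo$. A \emph{price} is a positive non-decreasing function
$\ve\mapsto N_\ve$ which tends to zero with $\ve$. For $f,h\in\ltoo$ and
$q\in\hoz$ set
\begin{align*}
J_\ve(\theta)&=\tfrac12b_\ve(f+\theta,f+\theta)
+\langle h,K_\ve(f+\theta)\rangle+\langle\theta,q\rangle
+\tfrac12N_\ve\|\theta\|_2^2,&&\theta\in U,\\
J_0(\theta)&=\tfrac12b_0(f+\theta,f+\theta)
+\langle h,K_0(f+\theta)\rangle+\langle\theta,q\rangle,&&\theta\in V.
\end{align*}
Both are $+\infty$ elsewhere in $\hmo$. For $h=q=0$, $J_\ve$ is the cost
\eqref{eq:cost}. Strict convexity and coercivity give unique minimizers
$\theta_\ve^*$ and $\theta^*$. Controls of bounded cost lie in one of the
families
\[
U_\ve^R=\{\theta\in U:\|\theta\|_{-1}^2+N_\ve\|\theta\|_2^2\le R^2\},
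\qquad R\in\mathbb N .
\]

\begin{thm}\label{thm:control}
For a given price, consider the following statements.
\begin{enumerate}[(i)]
\item For every $R$, the family $(U_\ve^R)_\ve$ is $\cone_{A,B}$-thin.
\item Almost surely, for all $f,h,q$, the functionals $J_\ve$ sequentially
$\Gamma$-converge to $J_0$ in the weak topology of $\hmo$, and
\[
\min J_\ve\to\min J_0,\qquad\|\theta_\ve^*-\theta^*\|_{-1}\to0,\qquad
N_\ve\|\theta_\ve^*\|_2^2\to0 .
\]
The optimal states converge weakly in $\hoz$ to $K_0(f+\theta^*)$.
\item For all $f,h,q\in\test$, $\min J_\ve\to\min J_0$ in probability.
\end{enumerate}
Then (i) implies (ii), and (ii) implies (iii). If $N_{2\ve}\le CN_\ve$ for all
$\ve$, the three statements are equivalent.
\end{thm}
\begin{proof}
Assume (i). We work on an event of full probability on which \eqref{eq:fixed}
holds, $A^\ve$ $H$-converges, and Theorems~\ref{thm:hconv} and \ref{thm:energy}
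apply for every $R$. Suppose that $\theta_\ve\rightharpoonup\theta$ in $\hmo$
along a sequence $\ve\to0$, with $J_\ve(\theta_\ve)$ bounded. Then
$\theta\in V$, and $\theta_\ve\in U_\ve^R$ for some $R$. Hence
$K_\ve\theta_\ve\rightharpoonup K_0\theta$. By \eqref{eq:cross} and
\eqref{eq:fixed}, also $b_\ve(f+\theta,\theta_\ve-\theta)\to0$. Expanding the
cost around $\theta$ gives
\begin{equation}\label{eq:expand}
J_\ve(\theta_\ve)=J_0(\theta)
+\tfrac12b_\ve(\theta_\ve-\theta,\theta_\ve-\theta)
+\tfrac12N_\ve\|\theta_\ve\|_2^2+o(1).
\end{equation}
This proves the $\liminf$-inequality.

Given $\theta\in V$, choose $\theta_\ve\in U$ converging strongly to $\theta$ in
$\hmo$, so slowly that $N_\ve\|\theta_\ve\|_2^2\to0$. By \eqref{eq:expand} this
is a recovery sequence. In particular $\limsup\min J_\ve\le\min J_0$, so
\eqref{eq:expand} applies to weakly converging subsequences of $\theta_\ve^*$.
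It forces their limit to be $\theta^*$ and both non-negative terms to vanish in
the limit. This proves (ii), which clearly implies (iii).

Assume (iii). Given $p\in\test$, let $(f_1,h_1,q_1)$ be one of the triples
\[
\big(0,\,-\dv(A_0^t\nabla p),\,-p\big),\qquad
\big(-\dv(A_0\nabla p),\,\dv(B^\sharp\nabla p),\,0\big).
\]
For $\ve\ge0$ put
\[
\ell_\ve(\theta)=b_\ve(f_1,\theta)+\langle h_1,K_\ve\theta\rangle
+\langle\theta,q_1\rangle,\qquad
c_\ve=\tfrac12b_\ve(f_1,f_1)+\langle h_1,K_\ve f_1\rangle .
\]
In both cases $\ell_0=0$, and $c_\ve\to c_0$ almost surely. For $\ve>0$,
$\ell_\ve(\theta)$ is the left side of \eqref{eq:idA} or of \eqref{eq:idB},
respectively, with $g=\theta$. For the data $t(f_1,h_1,q_1)$, $t\in\mathbb R$,
\[
J_\ve(\theta)=t^2c_\ve+t\ell_\ve(\theta)+\tfrac12b_\ve(\theta,\theta)
+\tfrac12N_\ve\|\theta\|_2^2,\qquad\min J_0\ge t^2c_0 .
\]
Consequently
\[
\sup_{\theta\in U_\ve^R}\big(-t\ell_\ve(\theta)\big)
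\le CR^2+t^2|c_\ve-c_0|+|\min J_\ve-\min J_0|,
\]
with $C$ independent of $t$. The last two terms tend to zero in probability.
Using $t$ and $-t$, with $|t|$ arbitrarily large, we find that
$\sup_{U_\ve^R}|\ell_\ve|\to0$ in probability. By \eqref{eq:idA},
\eqref{eq:idB} and Proposition~\ref{prop:lower},
\begin{equation}\label{eq:incl}
\Sigma_{A,B}\subset S_\G\quad
\text{for every $R$ and every family with }\G_\ve\subset U_\ve^R .
\end{equation}
Now suppose that $N_{2\ve}\le CN_\ve$. Given $\lambda$ and $R$, there is $R'$
with $U^R_{\lambda\ve}\subset U_\ve^{R'}$ for all $\ve$. So \eqref{eq:incl} and
\eqref{eq:dil} give $\cone_{A,B}\subset S_\G$ for $\G=(U_\ve^R)_\ve$. By
Lemma~\ref{lm:cone}, (i) holds.
\end{proof}

The linear terms are needed in (iii). If $U=\ltoo$ and $h=q=0$, the control
$-f$ makes the minima tend to zero for every price.

\begin{cor}\label{cor:all}
Statement (ii) holds for every price if and only if (iii) holds for every price,
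and this happens if and only if
\begin{equation}\label{eq:Uthin}
\lim_{\eta\to0}\eta^nH\big(\{w_\theta:\theta\in U,\ \|\theta\|_{-1}\le R\},
\|\cdot\|_{\cone_{A,B}},\eta\big)=0\quad\text{for every }R .
\end{equation}
\end{cor}
\begin{proof}
Condition \eqref{eq:Uthin} implies (i) for every price. Conversely, let (iii)
hold for every price. Given a price $N_\ve$, apply \eqref{eq:incl} to each of
the prices $N_{\lambda\ve}$. By \eqref{eq:dil} and Lemma~\ref{lm:cone}, (i)
holds for $N_\ve$.

Suppose that \eqref{eq:Uthin} fails for some $R$. Then there are $c>0$,
$\ve_j\downarrow0$ and finite sets $S_j\subset U\cap\{\|\theta\|_{-1}\le R\}$
with $\log\#S_j\ge c\ve_j^{-n}$, whose potentials are more than $\ve_j$ apart in
$\|\cdot\|_{\cone_{A,B}}$. Choose a price so small that
$S_j\subset U^{2R}_{\ve_j}$ for all $j$. This contradicts (i).
\end{proof}

\begin{rmrk}
The two mechanisms recalled in the introduction are special cases of thinness.
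\begin{enumerate}[(a)]
\item Let $N_\ve/\ve^2\to\infty$, as for the price $\ve$ of \cite{mm}. By
\eqref{eq:h2}, the relevant entropy is at most
$C(R/(\delta\ve\sqrt{N_\ve}))^{n/2}=o(\ve^{-n})$. So (i) holds for every $U$.
\item Let $U$ be bounded in $L^1(\Omega)$, or consist of non-negative functions.
Its $H^{-1}$-bounded parts are bounded in $L^1_{\rm loc}(\Omega)$. By
\cite[Theorem 2.1]{bm}, the corresponding gradients $\nabla w_\theta$ are
relatively compact in $L^{3/2}(\Omega)^n$. Cover them by finitely many sets of
small diameter. Lemma~\ref{lm:small} then shows that every $m$ is negligible, so
\eqref{eq:Uthin} holds by Lemma~\ref{lm:cone}.
\end{enumerate}
\end{rmrk}

In the next example the controls have no sign or $L^1$ bound, and they can
oscillate on the scale $\ve$ at bounded cost. Let $(\phi_j)$ be an orthonormal
basis of Dirichlet eigenfunctions of $-\Delta$ in $\Omega$, with eigenvalues
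$\nu_1\le\nu_2\le\cdots$.

\begin{cor}
Let the medium be as in Lemma~\ref{lm:iso}, and let $N_\ve=\ve^a$ with $a\ge2$.
Let $U$ be the closed span of $\{\phi_j:j\in M\}$, where $M\subset\mathbb N$.
Then the statements of Theorem~\ref{thm:control} hold if and only if
$\#(M\cap[1,L])/L\to0$ as $L\to\infty$.
\end{cor}
\begin{proof}
The potentials of $U_\ve^R$ form an ellipsoid in $\ltoo$ with semi-axes
$R(\nu_j+N_\ve\nu_j^2)^{-1/2}$, $j\in M$. For $j\le\ve^{-n}$ these are at least
$c\ve$. By \eqref{eq:ell}, the entropy at resolution $c\ve/2$ is at least
$\#(M\cap[1,\ve^{-n}])\log2$. So thinness forces density zero.

Conversely, the semi-axes are at most $CRj^{-1/n}$. With
$L=C(R/(\delta\ve))^n$, the entropy at resolution $\delta\ve$ is at most
\[
\sum_{j\in M}\log^+(L/j)=\int_0^L\#(M\cap[1,t])\,\frac{dt}t .
\]
This is $o(L)$ when $M$ has density zero.
\end{proof}

\section{General ergodic media}\label{sec:ergodic}

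We now allow $\Pi$ to be non-trivial. This happens for periodic media, and also
for a random checkerboard made stationary by a uniform shift, since the position
of the lattice is $\Pi$-measurable. Thin data can then resonate, but only with
the $\Pi$-measurable part of the correctors.

\begin{thm}\label{thm:ergodic}
Let the medium be stationary and ergodic.
\begin{enumerate}[(a)]
\item A family $\G$ satisfies statement (iii) of Theorem~\ref{thm:hconv} if and
only if it is $\cone_A$-thin and, for every $\lambda>0$, \eqref{eq:hyp} holds
for $\G^\lambda$ with $\Theta_j=\Phi_j^\Pi$ and all $p\in\test$.
\item We have $e_\ve(\G)\to0$ in probability for every bounded thin set
$\G\subset\hmo$ if and only if $\Phi_i^\Pi=0$ for all $i$.
\item The property in (b) holds for every coefficient $A=(1+1_E)I$,
$E\in\mathcal F$, if and only if the medium has completely positive entropy.
\end{enumerate}
\end{thm}
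\begin{proof}
(a) The proof that (iii) implies (i) in Theorem~\ref{thm:hconv} used only
ergodicity. When $\G$ is $\cone_A$-thin, Proposition~\ref{prop:upper} applies to
$\Phi_i^\circ$. We may then replace $\Phi_i$ by $\Phi_i^\Pi$ in \eqref{eq:idA},
uniformly on $\G_{\lambda\ve}$. It remains to note that uniform convergence to
zero of the left side of \eqref{eq:idA}, in probability and for all $p$, is
equivalent to (iii). This follows from the density and compactness argument used
there, applied along almost surely converging subsequences.

(b) Sufficiency follows from (a). Suppose that $\Phi_i^\Pi\ne0$. This field lies
in $\pot$, so it is not solenoidal. By stationarity there is
$\zeta\in C_c^\infty(Y)$ such that
\[
X=\int(\Phi_i\circ\tau_y)\cdot\nabla\zeta(y)\,dy
\]
satisfies $X^\Pi\ne0$. Let $\xi=1_{\{X^\Pi>0\}}$. Since $\E X=0$, we have
$\E(\xi X)=\E(X^\Pi)^+>0$.

Fix a closed cube $O\subset\Omega$. Put $\ve_j=2^{-j}$ and
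$\Lambda_j=\{z\in\zn:\ve_j(z+Y)\subset O\}$. As $\xi$ has entropy rate zero, the
random word $(\xi\circ\tau_z)_{z\in\Lambda_j}$ has Shannon entropy at most
$\beta_j^2\ve_j^{-n}$, where $0<\beta_j\to0$. Let $T_j$ be the set of words of
probability at least $\exp(-\beta_j\ve_j^{-n})$. It has at most
$\exp(\beta_j\ve_j^{-n})$ elements. By Markov's inequality, its probability is
at least $1-\beta_j$. Define
\[
w_{j,t}(x)=\ve_j\sum_{z\in\Lambda_j}t_z\,\zeta(x/\ve_j-z),\qquad
\G=\{-\Delta w_{j,t}:j\ge1,\ t\in T_j\}.
\]
The set $\G$ is bounded in $\hmo$, and $\|w_{j,t}\|_2\le C\ve_j$. At resolution
$C2^{-J}$, all the functions with $j>J$ fit in a single set of a cover. The
entropy is thus at most $\log(1+\sum_{j\le J}\#T_j)=o(2^{Jn})$, so $\G$ is thin.

Take $p\in\test$ with $p=x_i$ on $O$, and let $t$ be the random word. For
$\ve=\ve_j$ and $g=-\Delta w_{j,t}$, the sum on the right of \eqref{eq:idA} is
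\[
I_j=\ve_j^n\sum_{z\in\Lambda_j}(\xi X)\circ\tau_z .
\]
These variables are bounded in $L^2(\Xi)$, and $\E I_j\to|O|\,\E(\xi X)>0$. So
they do not tend to zero in probability. Since $g\in\G$ with probability tending
to one, neither does $e_{\ve_j}(\G)$.

(c) If $\Pi$ is trivial, then $\Phi_i^\Pi=\E\Phi_i=0$. Otherwise, take a
non-trivial $E\in\Pi$. Then $A$ is $\Pi$-measurable, so $\Phi_i^\Pi$ solves the
problem defining $\Phi_i$, and the two coincide. They are not all zero, because
$1+1_E$ is not constant.
\end{proof}

\section*{Conclusion}

In a medium of completely positive entropy, metric entropy decides both
$H$-convergence over sets of weak data and the homogenization of low-cost
problems with a Dirichlet-type cost. The medium enters the criteria only through
the cones $\cone_A$ and $\cone_{A,B}$.

The results are qualitative. For media with a finite range of dependence, it
would be of interest to find the rate in \eqref{eq:main} when the entropy is
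$O(\eta^{-s})$ with $s<n$. One may also ask whether $\cone_A=\rn$ for every
non-constant scalar medium of this kind. We have not treated the $L^r$ cost of
\cite{mm}, for which the controls need not be bounded in $\hmo$.

\begin{thebibliography}{99}
\small
\bibitem{ak} S.~Armstrong and T.~Kuusi, Elliptic homogenization from qualitative
to quantitative, arXiv:2210.06488.

\bibitem{azuma} K.~Azuma, Weighted sums of certain dependent random variables,
T\^ohoku Math. J. 19 (1967) 357--367.

\bibitem{bm} L.~Boccardo and F.~Murat, Almost everywhere convergence of the
gradients of solutions to elliptic and parabolic equations, Nonlinear Anal. 19
(1992) 581--597.

\bibitem{conze} J.-P.~Conze, Entropie d'un groupe ab\'elien de transformations,
Z. Wahrsch. Verw. Gebiete 25 (1972) 11--30.

\bibitem{dmd} G.~Dal Maso and D.~Donati, Gamma-convergence of quadratic
functionals perturbed by bounded linear functionals, arXiv:2212.12456.

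\bibitem{furstenberg} H.~Furstenberg, Disjointness in ergodic theory, minimal
sets, and a problem in Diophantine approximation, Math. Systems Theory 1 (1967)
1--49.

\bibitem{jko} V.~V.~Jikov, S.~M.~Kozlov and O.~A.~Oleinik, Homogenization of
Differential Operators and Integral Functionals, Springer, 1994.

\bibitem{kklr} A.~Kanigowski, J.~Ku{\l}aga-Przymus, M.~Lema\'nczyk and
T.~de~la~Rue, On arithmetic functions orthogonal to deterministic sequences,
arXiv:2105.11737.

\bibitem{km} S.~Kesavan and T.~Muthukumar, Low-cost control problems on
perforated and non-perforated domains, Proc. Indian Acad. Sci. Math. Sci. 118
(2008) 133--157.

\bibitem{ksjp} S.~Kesavan and J.~Saint Jean Paulin, Homogenization of an optimal
control problem, SIAM J. Control Optim. 35 (1997) 1557--1573.

\bibitem{kv} S.~Kesavan and M.~Vanninathan, L'homog\'en\'eisation d'un
probl\`eme de contr\^ole optimal, C. R. Acad. Sci. Paris S\'er. A 285 (1977)
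441--444.

\bibitem{lt} M.~Ledoux and M.~Talagrand, Probability in Banach Spaces, Springer,
1991.

\bibitem{mm} R.~Mahadevan and T.~Muthukumar, Homogenization of some low-cost
control problems, arXiv:0910.2761.

\bibitem{mcn} K.~McGoff and A.~B.~Nobel, Empirical risk minimization and
complexity of dynamical models, arXiv:1611.06173.

\bibitem{murat} F.~Murat, L'injection du c\^one positif de $H^{-1}$ dans
$W^{-1,q}$ est compacte pour tout $q<2$, J. Math. Pures Appl. 60 (1981)
309--322.

\bibitem{mn} T.~Muthukumar and A.~K.~Nandakumaran, Homogenization of low-cost
control problems on perforated domains, J. Math. Anal. Appl. 351 (2009) 29--42.

\bibitem{pv} G.~C.~Papanicolaou and S.~R.~S.~Varadhan, Boundary value problems
with rapidly oscillating random coefficients, in: Random Fields, North-Holland,
1981, 835--873.

\bibitem{tartar} L.~Tartar, The General Theory of Homogenization, Springer,
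2009.

\bibitem{vc} V.~N.~Vapnik and A.~Ya.~Chervonenkis, Necessary and sufficient
conditions for the uniform convergence of means to their expectations, Theory
Probab. Appl. 26 (1981) 532--553.
\end{thebibliography}
\end{document}
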